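# Convexified Attacks on AC State Estimation: Limits on Stealth and Sparsity in Grids of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin, Lavaei and Johansson proposed a semidefinite program (SDP) that plans false data injection attacks on AC state estimation. A rank penalty promotes stealth, and an $\ell_1$ penalty of weight $\alpha$ promotes sparsity. We prove that the two mechanisms conflict. The setting is the target state attack with noiseless data, bounded degrees, admittances and voltages, and locally complete metering. Suppose that every ball of radius $r$ has $O(r^2)$ buses and that the rank penalty has bounded row sums. Then the SDP can return a nonzero stealthy attack only if $\alpha=O(1)$. For larger $\alpha$, a fixed fraction of the injection remains in the residual of every estimator. The growth exponent 2 is sharp. Next, suppose that the penalty is well conditioned and returns the target when $\alpha=0$. Then every large $n$-bus grid in this class has a target for which each nonzero stealthy output of the SDP alters $\Omega(n)$ sensors, although $O(\sqrt n\log n)$ sensors remove all but an arbitrarily small fixed fraction of the attack objective. On a path, the gap is four sensors against $\Omega(n)$, and the unrelaxed $\ell_1$ problem finds the four-sensor attack.**

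***Index Terms*—State estimation, false data injection attack, semidefinite programming, sparsity, lower bounds, capacity**

## I. Introduction

Power system operators act on the output of state estimation (SE), which fits bus voltages to sensor readings and flags readings that leave a large residual. A false data injection attack (FDIA) defeats this test by altering several readings consistently [2]. The number of sensors that the attacker needs is a common measure of grid security. Under the AC model, computing it involves quadratic equalities and a cardinality constraint.

Jin, Lavaei and Johansson [1] convexify this problem in two steps. They lift the voltages to a positive semidefinite matrix with a rank penalty, and they replace the cardinality constraint by an $\ell_1$ penalty of weight $\alpha$. A rank-one solution gives a stealthy attack, and in their experiments a larger $\alpha$ gives a sparser one. This paper asks how far $\alpha$ can be raised before stealth is lost, and what sparsity is then out of reach.

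### A. Related Work

In the DC model, sparsest attacks can be computed by $\ell_1$ minimization or minimum cuts under suitable metering assumptions [3], [4]. In the AC model, [5] gives a topological upper bound on the number of sensors.

The closest work is [1]. Its Theorems 3 and 4 establish rank-one solutions after the injection has been fixed to a stealthy vector. Its Theorem 5 compares objective values when $\alpha$ exceeds a threshold. None of these decides whether the injection chosen by the SDP is stealthy. Later studies use convex relaxation to test the feasibility of an attack [6], or construct attacks from data [7], [8].

Conic relaxations also have recovery guarantees for SE itself [9], [10]. For optimal power flow, inexactness conditions are given in [11], and failures of penalization are reported numerically in [12]. For a related denoising problem with a quadratic regularizer, [13] proves that an SDP is tight when the noise and the product of weight and maximum degree are small. Oymak et al. [14] show that combining convex penalties for rank and sparsity is suboptimal in the number of measurements needed for signal recovery. We know of no earlier necessary condition for stealth, or sparsity lower bound, for the SDP of [1].

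Our tools are classical: the IMS localization formula [17], the coarea formula, capacities and spherically symmetric trees [18], and ball growing [19]. The idea that slow variations are cheap in two dimensions underlies the Mermin–Wagner theorem [15] and appears in group synchronization [16].

### B. Contributions

For the target state attack, under the conditions of Assumption 1, we prove the following.

- If a certain capacity of the network is small, every attack returned by the SDP leaves a residual proportional to its size (Theorem 1).
- On grids of quadratic growth, a nonzero stealthy output forces $\alpha$ to be at most a constant times the row-sum norm of the objective matrix (Theorem 2). This fails for every growth exponent above 2 (Theorem 4).
- For well-conditioned penalties that preserve the target, every large grid of quadratic growth has a target with a sparsity gap of $\Omega(\sqrt n/\log n)$ (Theorem 3). On a path the gap is $\Omega(n)$, and it is caused by the lifting (Theorem 5).

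### C. Organization

Sec. II describes the model. Sec. III states the general lower bounds, Sec. IV gives two extremal examples, and Sec. V concludes. The longer proofs are in the appendices.

### D. Notations

The symbol $(\cdot)^*$ is the conjugate transpose, $\bar z$ is the complex conjugate, and $\mathrm i$ is the imaginary unit. For a matrix, $\|A\|_\infty$ is the largest absolute row sum. It dominates the spectral norm when $A$ is Hermitian. The number of nonzero entries of $b$ is $\|b\|_0$, and $1_U$ is the indicator of $U$. We write $s\sim t$ for adjacent buses, and $s\simeq t$ if $s\sim t$ or $s=t$. Distances count lines.

## II. The Convexified Attack Problem

### A. Power system modeling

The grid is a connected graph with $n$ buses and line set $\mathcal L$. At a state $x\in\mathbb C^n$, sensor $i$ reads $f_i(x)=\operatorname{tr}(M_ixx^*)$, where $M_i$ is Hermitian. A voltmeter reads $|x_s|^2$. The two flow sensors at end $s$ of a line with admittance $y$ read the real and imaginary parts of
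$$\bar y\,(|x_s|^2-x_s\bar x_t).\tag{1}$$
Nodal injections are sums of such terms. The true state is $v$, the readings are $m=f(v)$, and the attacker's target is $v_{tg}$.

**Assumption 1.** *The following hold with parameters $d,Y,K,D$.*

*(a) Degrees are at most $d$. At every bus, $\frac12\le|v_k|\le2$ and $|v_{tg,k}|\le2$.*

*(b) Each sensor $i$ has a home bus $k(i)$, and no bus is home to more than $2d+3$ sensors. The entry $(M_i)_{st}$ vanishes unless $s\simeq t$ and $k(i)\in\{s,t\}$. For every $s$, $\sum_i\sum_t|(M_i)_{st}|\le Y$.*

*(c) (Locally complete metering.) For every Hermitian $\Delta$ and all $s\simeq t$,*
$$|\Delta_{st}|\le K\sum_{i:\ \operatorname{dist}(k(i),s)\le D}|\operatorname{tr}(M_i\Delta)|.$$

Suppose that admittance magnitudes are bounded above and below. By (1), condition (c) holds if every bus has a voltmeter and every line has both flow sensors at one end. It also holds if flows are measured at both ends and every bus is within distance $D$ of a voltmeter, because the four flow sensors determine $\Delta_{ss}-\Delta_{st}$ and $\Delta_{tt}-\Delta_{st}$. Lossy lines and additional injection sensors are allowed.

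**Definition 1** (Quadratic growth)**.** *A grid has quadratic growth with constant $\Lambda$ if every ball of radius $r\ge1$ contains at most $\Lambda r^2$ buses.*

An example is any grid in the plane with a fixed minimum bus spacing and a fixed maximum line length.

### B. FDIA and its convexification

The attacker seeks a state $x$ for which $h(x)=\|x-v_{tg}\|_2^2$ is small and the injection $b=f(x)-m$ is sparse. With no injection, the best value is $h_0=\min_\phi h(e^{\mathrm i\phi}v)$.

For a Hermitian penalty $M_0$, put $A=I+M_0$ and $\rho=\max\{1,\|A\|_\infty\}$. The $\ell_1$-penalized problem is
$$\min_x\ x^*Ax-2\Re(v_{tg}^*x)+\alpha\|f(x)-m\|_1.\tag{L1}$$
Its relaxation, called SDP-FDIA in [1], is
$$\begin{aligned}\min_{\tilde v,W,b}\quad&\operatorname{tr}(AW)-2\Re(v_{tg}^*\tilde v)+\alpha\|b\|_1\\ \text{s.t.}\quad&\operatorname{tr}(M_iW)=m_i+b_i\ \ \forall i,\qquad W\succeq\tilde v\tilde v^*.\end{aligned}\tag{SDP}$$
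We denote an optimal solution by $(\hat v,\hat W,\hat b)$.

**Definition 2** (Stealth and residual)**.** *An attack $b$ is stealthy if $m+b=f(x)$ for some $x$. Its residual is $\operatorname{res}(b)=\inf_x\|m+b-f(x)\|_1$.*

No estimator can fit the attacked data with an $\ell_1$ error below $\operatorname{res}(b)$. The choice $x=v$ shows that $\operatorname{res}(b)\le\|b\|_1$.

**Lemma 1.** *A feasible point $(\hat v,\hat W,\hat b)$ is optimal if and only if there is a real vector $\xi$, with $|\xi_i|\le\alpha$ and $\xi_i\hat b_i=\alpha|\hat b_i|$ for all $i$, such that $S=\sum_i\xi_iM_i$ and $Q=A+S$ satisfy*
$$Q\succeq0,\qquad Q\hat v=v_{tg},\qquad Q(\hat W-\hat v\hat v^*)=0.$$
*If $Q\succ0$, the solution is unique and $\hat W=\hat v\hat v^*$.*

*Proof.* By convexity, the point is optimal exactly when it minimizes the objective with $\alpha\|b\|_1$ replaced by $\xi^\top b$, for some subgradient $\xi$ at $\hat b$. Write $W=\tilde v\tilde v^*+X$ with $X\succeq0$. Up to a constant, the new objective is $\tilde v^*Q\tilde v-2\Re(v_{tg}^*\tilde v)+\operatorname{tr}(QX)$. Its minimizers are described by the three conditions. It is a lower bound for the original objective, is tight at the given point, and has a unique minimizer if $Q\succ0$. □

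Since $\|S\|_\infty\le\alpha Y$, the output is stealthy whenever
$$\alpha<\lambda_{\min}(A)/Y.\tag{2}$$
No lifting is needed in this range, because the objective of (L1) is then a maximum of convex quadratics. This is the familiar weak convexity of $\ell_1$ losses of quadratic maps [20].

## III. Limits of the SDP Convexification

### A. A necessary condition for stealth

For $\eta>0$ and $g\in\mathbb R^n$, define
$$E_\eta(g)=\sum_{(s,t)\in\mathcal L}(g_s-g_t)^2+\eta\sum_kg_k^2,\qquad \operatorname{cap}(\eta)=\max_k\ \min_{g:\,g_k=1}E_\eta(g).$$
Thus $\operatorname{cap}(\eta)$ is the largest conductance from a bus to ground when each line has conductance 1 and each bus has a shunt $\eta$. It depends only on the graph, and $\eta\le\operatorname{cap}(\eta)\le n\eta$.

**Theorem 1.** *Under Assumption 1, there are constants $c_0\in(0,1)$ and $C_0$, depending only on $d,Y,K,D$, with the following property. Let $M_0$ be any Hermitian matrix and let $\alpha>0$. If $\operatorname{cap}(\rho/\alpha)\le c_0$, then every solution of (SDP) satisfies*
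$$\|\hat b\|_\infty\le C_0\operatorname{cap}(\rho/\alpha)\qquad\text{and}\qquad\operatorname{res}(\hat b)\ge c_0\|\hat b\|_1.$$

*Proof.* See Appendix A. □

**Definition 3** (Evasive solution)**.** *A solution of (SDP) is evasive if $\operatorname{res}(\hat b)<c_0\|\hat b\|_1$.*

Every solution with a nonzero stealthy attack is evasive. So is every solution whose attack is stealthy up to a small relative error.

### B. Range of the sparsity weight

**Theorem 2.** *Under Assumption 1 and quadratic growth, there is a constant $C_1\ge1$, depending only on $d,Y,K,D,\Lambda$, such that (SDP) has an evasive solution only if $\alpha\le C_1\rho$.*

*Proof.* See Appendix B. □

This bound holds for every admissible grid, state and target, and $M_0$ may depend on all three. If $A\succ0$ and $\rho/\lambda_{\min}(A)$ is bounded, it matches (2) up to a constant. On these grids, lifting therefore extends the usable range of $\alpha$ by at most a constant factor beyond a range in which the problem is already convex.

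### C. Sparsity lower bound

A sparsity lower bound must restrict $M_0$, because a penalty can encode an attack that is already known. Indeed, any $x$ with $x^*v_{tg}>0$ is the output at $\alpha=0$ for a matrix $A\succ0$ with $Ax=v_{tg}$.

**Definition 4** (Calibrated penalty)**.** *For $v_{tg}\ne0$, a penalty is $\kappa$-calibrated if $A\succ0$, $Av_{tg}=v_{tg}$ and $\|A\|_\infty\le\kappa\lambda_{\min}(A)$.*

The first two conditions say that the target is the unique output at $\alpha=0$. They hold for the design $M_0=-I+\epsilon v_{tg}v_{tg}^*+L_0$ in [1, Theorem 3] with $\epsilon=\|v_{tg}\|_2^{-2}$.

**Corollary 1.** *In the setting of Theorem 2, every evasive solution for a $\kappa$-calibrated penalty satisfies*
$$\|\hat v-v_{tg}\|_2^2\le C_1\kappa\,\|f(v_{tg})-m\|_1.$$

*Proof.* After adding $\|v_{tg}\|_2^2$, the objective of (SDP) becomes
$$(\tilde v-v_{tg})^*A(\tilde v-v_{tg})+\operatorname{tr}\big(A(W-\tilde v\tilde v^*)\big)+\alpha\|b\|_1.$$
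Comparison with $(\tilde v,W)=(v_{tg},v_{tg}v_{tg}^*)$ gives $\lambda_{\min}(A)\|\hat v-v_{tg}\|_2^2\le\alpha\|f(v_{tg})-m\|_1$. Since 1 is an eigenvalue of $A$, we have $\rho=\|A\|_\infty$. Now apply Theorem 2. □

An evasive solution must therefore reproduce even a faint ripple in the target, if the wavelength is a large enough constant. Doing so takes many sensors.

**Theorem 3.** *Fix $d,Y,K,D,\Lambda$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $n$, every grid of quadratic growth and every true state satisfying Assumption 1 admit a target with the following properties.*

1. *The target has the true magnitudes, and its phases are within $0.11$ rad of the true phases.*
2. *A stealthy attack on at most $C\sqrt n\log n$ sensors produces a state $x$ with $h(x)\le\varepsilon h_0$.*
3. *For every $\alpha\ge0$ and every $\kappa$-calibrated penalty, every evasive solution of (SDP) has $\|\hat b\|_0\ge cn$.*

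*Proof.* See Appendix B. □

### D. Discussion of the results

A path shows why the relaxation fails. Let all admittances be $-\mathrm i$, with voltmeters and flow sensors everywhere, and take $v=\mathbf 1$ and $M_0=0$. Let the target have unit magnitudes and a single phase jump, across the line $(s,t)$. Injecting $f(v_{tg})-m$ costs order $\alpha$. Instead, for an integer $\ell\ge1$, put
$$\lambda_k=\tfrac\pi2\min\{1,\operatorname{dist}(k,\{s,t\})/\ell\},\quad \tilde v_k=v_{tg,k}\sin\lambda_k,\quad z_k=\cos\lambda_k,\quad W=\tilde v\tilde v^*+zz^\top.$$
Then $W_{kk}=1$ and $W_{k,k+1}=\cos(\lambda_k-\lambda_{k+1})$. The jump has disappeared from the real flows, at a cost of $O(\ell+\alpha/\ell)$. For large $\alpha$, this is $O(\sqrt\alpha)$ at the best $\ell$. The injected data show small reactive losses on lines with equal end magnitudes and no real flow, which no state produces.

The set $W\succeq\tilde v\tilde v^*$ is already the convex hull of the pairs $(x,xx^*)$. Hence no convex constraint on $(\tilde v,W)$ that is valid for all states can remove this effect.

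The constants are not optimized, and our $C_1$ is exponential in $d\Lambda/c_0$. The theorems concern scaling with $n$ and do not contradict the experiments in [1]. They do not cover noisy data or sensor sets that violate Assumption 1(c).

## IV. Examples

In both examples $v=\mathbf 1$, every bus has a voltmeter, and both flows are measured at both ends of every line. There are no other sensors. All admittances are $-\mathrm i$, except for one tie line of admittance $-\mathrm i\tau$, where $\tau$ does not depend on $n$.

The first example shows that quadratic growth cannot be weakened to any larger exponent in Theorem 2.

**Theorem 4.** *For every $p\in(2,3]$ there are arbitrarily large trees, with targets, such that the following hold. Assumption 1 is satisfied with parameters depending only on $p$. Every ball of radius $r\ge1$ has at most $108r^p$ buses. For $M_0=0$ and every $0<\alpha\le n/2$, the unique solution of (SDP) is a stealthy attack on exactly four sensors.*

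*Proof.* See Appendix C. □

This range is the largest possible up to a constant. Since $\operatorname{cap}(\eta)\le n\eta$, Theorem 1 excludes evasive solutions for $\alpha\ge\rho n/c_0$, whatever the growth.

In the second example the $\ell_1$ penalty succeeds, so the loss of sparsity is due to the lifting.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is a constant $C_2$ with the following property. For every $\kappa\ge1$ there are arbitrarily long paths, with targets, that satisfy Assumption 1 with parameters depending only on $\varepsilon$, and for which:*

1. *With $M_0=0$ and $\alpha=5n$, every global minimizer $x$ of (L1) alters at most four sensors and has $h(x)\le\varepsilon h_0$.*
2. *For every $\alpha\ge0$ and every $\kappa$-calibrated penalty, every evasive solution of (SDP) has $\|\hat b\|_0\ge n/(C_2\kappa)$.*

*Proof.* See Appendix C. □

There are $O(n)$ sensors in total, so for fixed $\kappa$ this gap has the largest possible order.

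## V. Conclusion

On locally completely metered grids of quadratic growth, with a bounded rank penalty, the SDP of [1] returns a nonzero stealthy attack only for bounded sparsity weights. With calibrated, well-conditioned penalties, it can therefore miss sparse attacks that achieve almost the whole objective. A sensor count obtained from this SDP shows that an attack exists, but it can greatly overstate the effort an attacker needs. We leave open whether higher-order relaxations, which also lift the terms $|b_i|$, avoid the obstruction.

## Appendix A: Proof of Theorem 1

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $d,Y,K,D$. In particular, they do not depend on $c_0$, which is chosen last.

Put $\eta=\rho/\alpha$, $E=E_\eta$ and $\gamma=\operatorname{cap}(\eta)$, so that $\eta\le\gamma\le c_0<1$. For each bus $j$, choose $\psi^j$ with $\psi^j_j=1$ and $E(\psi^j)\le\gamma$. Truncation does not increase $E$, so we may assume $0\le\psi^j\le1$.

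### A. An energy estimate

Take $\xi,S,Q$ from Lemma 1. Since $A\preceq\rho I$, the matrix $P=S+\rho I$ is positive semidefinite. Its entries vanish unless $s\simeq t$, even if $A$ is dense. Define
$$T_{st}=P_{st}\hat W_{ts},\qquad V^2=\max\{4,\max_k\hat W_{kk}\}.$$
By the Schur product theorem, $T\succeq0$.

Lemma 1 gives $Q\hat W=v_{tg}\hat v^*$, so $P\hat W=v_{tg}\hat v^*+(\rho I-A)\hat W$. Also $|\hat W_{st}|\le V^2$ and $|\hat v_s|\le V$. Hence
$$\Big|\sum_tT_{st}\Big|=|(P\hat W)_{ss}|\le3\rho V^2,\qquad|T_{st}|\le\alpha YV^2\quad(s\sim t).\tag{3}$$
For real $g$, it follows that
$$g^\top Tg=\sum_sg_s^2\,\Re\sum_tT_{st}-\sum_{(s,t)\in\mathcal L}(g_s-g_t)^2\,\Re T_{st}\le C\alpha V^2E(g).\tag{4}$$

### B. The amplitude bound

Let $\Delta=\hat W-vv^*$, so that $\hat b_i=\operatorname{tr}(M_i\Delta)$. Put
$$a_k=\sum_{i:\,k(i)=k}|\hat b_i|,\qquad\delta_k=\max_{t\simeq k}|\Delta_{kt}|.$$
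Assumption 1 gives
$$\delta_k\le2V^2,\qquad a_k\le4YV^2,\qquad\delta_k\le K\sum_{j:\,\operatorname{dist}(j,k)\le D}a_j.\tag{5}$$

Fix a real vector $g$. Let $G=\operatorname{diag}(g)$, $B=\sum_kg_k^2a_k$ and $B'=\sum_kg_k^2\delta_k$. We have $g_k^2\le2g_j^2+2(g_k-g_j)^2$. If $\operatorname{dist}(j,k)\le D$, then $(g_k-g_j)^2$ is at most $D$ times the sum of squared differences along a shortest path. Each line lies on boundedly many such paths. Thus (5) yields
$$B'\le C\big(B+V^2E(g)\big).\tag{6}$$

For a sensor with home bus $k$,
$$\operatorname{tr}(M_iG\Delta G)-g_k^2\hat b_i=2\sum_{t\sim k}g_k(g_t-g_k)\,\Re\big((M_i)_{kt}\Delta_{tk}\big).$$
Multiply by $\xi_i$, sum over $i$, and use $\xi_i\hat b_i=\alpha|\hat b_i|$. This gives
$$\alpha B\le\operatorname{tr}(SG\Delta G)+2\alpha Y\sum_k\sum_{t\sim k}|g_k|\,|g_t-g_k|\,\delta_k.$$
By Cauchy–Schwarz and (5), the double sum is at most $C(B'V^2E(g))^{1/2}$. By (4), $P\succeq0$ and $-\Delta_{kk}\le4$,
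$$\operatorname{tr}(SG\Delta G)=g^\top Tg-(Gv)^*P(Gv)-\rho\sum_kg_k^2\Delta_{kk}\le C\alpha V^2E(g).$$
Combining these bounds with (6) gives $B\le CV^2E(g)+C(BV^2E(g))^{1/2}$. Therefore $B\le CV^2E(g)$.

Taking $g=\psi^k$ shows that $a_k\le CV^2\gamma$ for every $k$. By (5), the same bound holds for $\delta_k$. Then $V^2\le4+\max_k\delta_k\le4+CV^2c_0$, so $V^2\le8$ if $c_0$ is small. Consequently,
$$\max_ka_k\le C\gamma,\qquad\max_k\delta_k\le C\gamma.\tag{7}$$
This proves the first inequality of the theorem. We take $c_0$ small enough that $\max_k\delta_k\le1/32$.

### C. Reduction to a sum over phase differences

Let $\beta=\|\hat b\|_1$. Suppose, for a contradiction, that $\|m+\hat b-f(x)\|_1<c_0\beta$ for some $x$. Define
$$r_s=\max_{t\simeq s}|\hat W_{st}-x_s\bar x_t|,\qquad e_{st}=\delta_s^2+\delta_t^2+r_s+r_t.$$
Apply Assumption 1(c) to $\Delta$ and to $\hat W-xx^*$. Together with (7), this gives
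$$\sum_s\delta_s\le C\beta,\qquad\sum_{\mathcal L}e_{st}\le Cc_0\beta.\tag{8}$$

For $s\simeq t$ we have $|\hat W_{ts}|\ge1/8$. Hence $w_{st}=\Delta_{ts}/\hat W_{ts}$ satisfies $|w_{st}|\le8\delta_s\le1/4$. Let $\phi_k=\arg(v_k/x_k)$, with $\phi_k=0$ if $x_k=0$. Orient each line $(s,t)$ so that $\phi_t-\phi_s\equiv\vartheta_{st}\pmod{2\pi}$ with $\vartheta_{st}\in[0,\pi]$. We claim that
$$w_{st}=\tfrac12(w_{ss}+w_{tt})-\mathrm i\vartheta_{st}+O(e_{st}).\tag{9}$$

If $r_s+r_t>1/32$, the claim holds because all the other terms are bounded. Otherwise, put $z_{jk}=1-\bar x_jx_k/\hat W_{kj}$ for $j,k\in\{s,t\}$. Then $|z_{jk}|\le8(r_s+r_t)\le1/4$, so $x_s,x_t\ne0$. Since $1-w_{jk}=\bar v_jv_k/\hat W_{kj}$,
$$e^{\mathrm i\vartheta_{st}}=\frac{1-w_{st}}{1-z_{st}}\left(\frac{(1-z_{ss})(1-z_{tt})}{(1-w_{ss})(1-w_{tt})}\right)^{1/2}.$$
Taking principal logarithms proves (9).

By (9), $\vartheta_{st}\le C(\delta_s+\delta_t+e_{st})$. As $\vartheta_{st}\le\pi$, this also gives $\vartheta_{st}^2\le Ce_{st}$. Hence
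$$\sum_{\mathcal L}\vartheta_{st}\le C\beta,\qquad\Theta:=\sum_{\mathcal L}\vartheta_{st}^2\le Cc_0\beta.\tag{10}$$

Now
$$\alpha\beta=\xi^\top\hat b=\operatorname{tr}(S\Delta)=\sum_{s\simeq t}T_{st}w_{st}-\rho\operatorname{tr}\Delta,$$
where the sum is over ordered pairs. Insert (9), using $T_{ts}=\bar T_{st}$ and $w_{ts}=\bar w_{st}$. The terms $\frac12(w_{ss}+w_{tt})$ contribute $\sum_sw_{ss}\Re\sum_tT_{st}$. This quantity and $\rho\operatorname{tr}\Delta$ are $O(\rho\beta)$ by (3) and (8). Since $\rho\le c_0\alpha$, we obtain
$$\alpha\beta=2\sum_{\mathcal L}\vartheta_{st}\,\Im T_{st}+O(c_0\alpha\beta).\tag{11}$$

### D. Bounding the sum by level sets

Call a line *mild* if $\vartheta_{st}\le\pi/3$. Since $\pi/3>1$, at most $\Theta$ lines are not mild. For $\omega\in[0,2\pi)$, let $\theta_k\in(-\pi,\pi]$ be congruent to $\phi_k-\omega$. Define
$$U=\{k:\theta_k>0\},\quad\Gamma_\omega=\{\text{mild }(s,t):\theta_s\le0<\theta_t\},\quad\Phi(\omega)=\sum_{\Gamma_\omega}\Im T_{st}.$$
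A mild line lies in $\Gamma_\omega$ exactly when $-\vartheta_{st}<\theta_s\le0$. This happens on a set of $\omega$ of measure $\vartheta_{st}$. Therefore
$$\int_0^{2\pi}\Phi\,d\omega=\sum_{\mathcal L}\vartheta_{st}\Im T_{st}+O(\alpha\Theta),\qquad\int_0^{2\pi}|\Gamma_\omega|\,d\omega\le C\beta.\tag{12}$$

Fix $\omega$. A mild line with exactly one end in $U$ is of one of two kinds. Either it lies in $\Gamma_\omega$ and has $|\theta_s|,|\theta_t|\le\pi/3$, or it crosses the angle $\pi$ and has $|\theta_s|,|\theta_t|\ge2\pi/3$. Let $\chi_k$ be $\frac12+\cos\theta_k$ truncated to $[0,1]$, and put
$$g=\min\{\chi,\ \max_j\psi^j\},\qquad g'=g\,1_U.$$
The operations are entrywise, $j$ ranges over the ends of lines in $\Gamma_\omega$, and an empty maximum is zero. Then $g=1$ at both ends of lines of the first kind, and $g=0$ at both ends of lines of the second kind.

We have $|\chi_s-\chi_t|\le\vartheta_{st}$. Thus $(g_s-g_t)^2\le\vartheta_{st}^2+\sum_j(\psi^j_s-\psi^j_t)^2$ and $g_k^2\le\sum_j(\psi^j_k)^2$. With (10), it follows that
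$$\begin{aligned}E(g)&\le\Theta+2\gamma|\Gamma_\omega|\le Cc_0(\beta+|\Gamma_\omega|),\\E(g')&\le E(g)+|\Gamma_\omega|+\Theta\le C(\beta+|\Gamma_\omega|).\end{aligned}$$
Since $g'^\top Tg'$ is real,
$$\Im(g^\top Tg')=\sum_{s\notin U,\ t\in U}g_sg_t\,\Im T_{st}=\Phi(\omega)+O(\alpha\Theta).$$
The Cauchy–Schwarz inequality for $T\succeq0$, together with (4), now gives
$$|\Phi(\omega)|\le C\alpha\sqrt{E(g)E(g')}+C\alpha\Theta\le C\sqrt{c_0}\,\alpha\,(\beta+|\Gamma_\omega|).$$
Integrate over $\omega$ and use (11) and (12). The result is $\alpha\beta\le C\sqrt{c_0}\,\alpha\beta$. Since $\beta>0$, this is impossible for small $c_0$. □

## Appendix B: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Fix a bus $k$ and an integer $J\ge1$. Let $g$ be the following function of the distance $r$ from $k$. It equals 1 for $r\le1$, decreases linearly by $1/J$ on each interval $[2^{j-1},2^j]$ with $1\le j\le J$, and vanishes for $r\ge2^J$.

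The $j$-th interval involves at most $d\Lambda4^j$ lines, each with difference at most $1/(J2^{j-1})$. Hence
$$\operatorname{cap}(\eta)\le4d\Lambda/J+\eta\Lambda4^J.$$
Take $J=\lceil8d\Lambda/c_0\rceil$ and $C_1=2\Lambda4^J/c_0$. If $\alpha>C_1\rho$, then $\operatorname{cap}(\rho/\alpha)\le c_0$, and Theorem 1 excludes evasive solutions. □

### B. Proof of Theorem 3

Here $C$ depends only on $d,Y,K,D,\Lambda$.

*Ball growing.* Fix $\nu\in(0,1]$. Choose a bus, and let $j\ge0$ be the least radius for which its balls satisfy $|\mathcal B_{j+1}|\le(1+\nu)|\mathcal B_j|$. Remove the cluster $\mathcal B_j$ and repeat in the remaining graph. Each removal cuts at most $d\nu|\mathcal B_j|$ lines, so at most $d\nu n$ lines are cut in total. If $j\ge1$, minimality gives
$$(1+\nu)^j\le|\mathcal B_j|\le\min\{n,\Lambda j^2\}.$$
So the cluster sizes are bounded by an integer $M=M(\nu,\Lambda)$. Also $j\le2(\ln n)/\nu$.

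First use $\nu=4\sqrt{\Lambda/n}\,\ln n$. For large $n$, every cluster then has at most $n/4$ buses. A union of clusters gives a set $U$ with $n/4\le|U|\le n/2$ and at most $C\sqrt n\ln n$ boundary lines.

Next use a small constant $\nu$, to be fixed below, and call the resulting clusters *cells*. Each cell has at most $M$ buses.

Finally, root a spanning tree. Repeatedly detach a bus with all its remaining descendants, choosing a minimal such set with at least $2M$ buses. This yields disjoint connected *pieces* with between $2M$ and $2dM$ buses. They cover all but fewer than $2M$ buses.

*The target.* Let $\sigma=\sqrt\varepsilon/200$. Give each cell an independent uniform sign, and let $\epsilon_k$ be the sign at bus $k$. Put
$$u_k=\exp\!\big(\mathrm i\,(1_U(k)/10+\sigma\epsilon_k)\big),\qquad v_{tg,k}=u_kv_k.\tag{13}$$
Property 1 is immediate. For a piece $H$, define
$$\operatorname{var}(H)=\min_{z\in\mathbb C}\sum_{k\in H}|z-u_k|^2=\frac1{2|H|}\sum_{j,k\in H}|u_j-u_k|^2\le|H|.$$
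At least half of the ordered pairs $(j,k)$ lie in different cells. For each such pair, independence gives $\mathbb E|u_j-u_k|^2\ge2\sin^2\sigma$. Thus $\mathbb E\operatorname{var}(H)\ge\frac12|H|\sin^2\sigma$. For large $n$, we can therefore fix the signs so that $\sum_H\operatorname{var}(H)\ge\sigma^2n/4$.

*Property 2.* Let $x^\circ_k=v_ke^{\mathrm i1_U(k)/10}$. This state changes only sensors whose home is an end of a boundary line of $U$. There are at most $C\sqrt n\ln n$ of these. Moreover, $h(x^\circ)\le4\sigma^2n=\varepsilon n/10^4$. Since $|v_k|\ge1/2$,
$$\min_\phi\|e^{\mathrm i\phi}v-x^\circ\|_2\ge\sin(1/20)\sqrt{|U|(n-|U|)/n}\ge\sqrt n/50.$$
By the triangle inequality,
$$h_0\ge(1/50-2\sigma)^2n\ge n/10^4.\tag{14}$$
Hence $h(x^\circ)\le\varepsilon h_0$.

*Property 3.* Call a piece *clean* if no sensor with $\hat b_i\ne0$ has its home within distance $D$ of it. At most $C\|\hat b\|_0$ pieces are not clean.

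By Assumption 1(c), $\hat W$ agrees with $vv^*$ on the buses and lines of a clean piece. For such a line $(s,t)$, let $y$ have entries $1/\bar v_s$ at $s$, $-1/\bar v_t$ at $t$, and zero elsewhere. Then $y^*\hat Wy=|y^*v|^2=0$. Since $\hat W\succeq\hat v\hat v^*$, we get $y^*\hat v=0$. So $\hat v_k/v_k$ is constant on each clean piece, and
$$\|\hat v-v_{tg}\|_2^2\ge\tfrac14\sum_{H\text{ clean}}\operatorname{var}(H)\ge\sigma^2n/16-CM\|\hat b\|_0.\tag{15}$$

The vector $f(v_{tg})-m$ is supported on sensors whose home is an end of a boundary line of $U$ or of a cell. Thus $\|f(v_{tg})-m\|_1\le C(\nu n+\sqrt n\ln n)$. Choose $\nu$ small, and then $n$ large, so that $C_1\kappa\|f(v_{tg})-m\|_1\le\sigma^2n/32$. For an evasive solution, Corollary 1 and (15) give $\|\hat b\|_0\ge\sigma^2n/(32CM)$. □

## Appendix C: Proofs of Theorems 4 and 5

By (1), the real and reactive flows at end $s$ of a line with admittance $-\mathrm i$ are
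$$\Im(x_s\bar x_t)\qquad\text{and}\qquad|x_s|^2-\Re(x_s\bar x_t).$$
The two reactive flows on the line add up to $|x_s-x_t|^2$. On the tie, all flows are multiplied by $\tau$. At $v=\mathbf 1$, all flows vanish.

### A. Proof of Theorem 4

*The network.* Let $N_0=1$ and $N_j=2^{\lfloor(p-1)\log_2j\rfloor}$ for $j\ge1$. Take a rooted tree of any finite depth in which each bus at depth $j-1$ has $N_j/N_{j-1}\in\{1,2,4\}$ children. Let $n_0$ be its size. Since $j^{p-1}/2<N_j\le j^{p-1}$ and $p>2$,
$$1\le R:=\sum_{j\ge1}1/N_j<\infty.$$
Join the roots $o_+$ and $o_-$ of two copies $\mathcal T_\pm$ by a tie with $\tau=1/(16R)$. Then $n=2n_0$ and $\alpha\tau\le n_0/16$. The target is $e^{\pm\mathrm i\theta}$ on $\mathcal T_\pm$, where $\theta=1/10$.

A bus has at most $2(1+j)^{p-1}$ descendants $j$ levels below it. A ball of integer radius $r$ meets each tree within $2r$ levels below a single bus. It therefore has at most $4(2r+1)^p\le108r^p$ buses.

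*The solution and its multipliers.* Since $n_0\sin\theta>\alpha\tau>0$, there is $\phi\in(0,\theta)$ with
$$F:=n_0\sin(\theta-\phi)=\alpha\tau(\cos2\phi+\sin2\phi)\le\sqrt2\,\alpha\tau.$$
Let $x=e^{\pm\mathrm i\phi}$ on $\mathcal T_\pm$. The attack $f(x)-m$ is stealthy, and its support is the four tie sensors.

For a non-root bus $s$, let $s'$ be its parent and $n_s$ the size of its subtree. Put $q=\sin2\phi+1-\cos2\phi\in(0,1)$. Define $S$ by
$$\begin{aligned}z^*Sz={}&\alpha\tau\big(2\Im(z_{o_+}\bar z_{o_-})+|z_{o_+}-z_{o_-}|^2\big)\\&+\sum_{s\text{ non-root}}\big(\alpha|z_s-z_{s'}|^2+\xi_s\Im(z_s\bar z_{s'})\big)+\sum_k\mu_k|z_k|^2,\end{aligned}$$
where
$$\xi_s=\pm2Fn_s/n_0\ \text{ on }\mathcal T_\pm,\qquad\mu_k=\cos(\theta-\phi)-1-\alpha\tau q\,1_{\{o_+,o_-\}}(k).$$
The tie sensors have multipliers $\pm\alpha$, with the signs of their injections. The other reactive sensors have multiplier $\alpha$. At depth $j$ we have $|\xi_s|\le2F/N_j\le\alpha$. Also $|\mu_k|\le F/n_0+\alpha\tau\le\alpha$. So the multipliers are admissible in Lemma 1.

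We now compute $\bar x_k(Sx)_k$. The tie contributes $\alpha\tau q\pm\mathrm iF$ at $o_\pm$. The line $(s,s')$ contributes $\mathrm i\xi_s/2$ at $s$ and $-\mathrm i\xi_s/2$ at $s'$. Adding these and $\mu_k$ gives, on $\mathcal T_\pm$,
$$\bar x_k(Sx)_k=\cos(\theta-\phi)-1\pm\mathrm iF/n_0=e^{\pm\mathrm i(\theta-\phi)}-1.$$
Hence $(I+S)x=v_{tg}$. By Lemma 1, it remains to show that $I+S\succ0$.

*Positivity.* Restrict $z$ to one tree. Let $\mathcal D=\sum_s|z_s-z_{s'}|^2$. Let $\zeta_j$ be the root mean square of $|z_s|$ at depth $j$, and let $Z=\max_j\zeta_j^2$. All buses at one depth have equally many children, so the triangle inequality gives
$$|\zeta_j-\zeta_{j-1}|^2\le N_j^{-1}\sum_{s\text{ at depth }j}|z_s-z_{s'}|^2.$$
By Cauchy–Schwarz, any two of the $\zeta_j$ differ by at most $\sqrt{R\mathcal D}$. Also $\min_j\zeta_j^2\le\|z\|_2^2/n_0$. Therefore
$$Z\le2R\mathcal D+2\|z\|_2^2/n_0.$$
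Since $|\Im(z_s\bar z_{s'})|\le|z_s||z_s-z_{s'}|$,
$$\sum_s|\xi_s\Im(z_s\bar z_{s'})|\le\frac\alpha2\mathcal D+\frac1{2\alpha}\sum_s\xi_s^2|z_s|^2\le\frac\alpha2\mathcal D+4\alpha\tau^2RZ.$$
The tie term and the root corrections in $\mu$ together are at least $-2\alpha\tau(|z_{o_+}|^2+|z_{o_-}|^2)$. As $4\tau R\le1$, the share of each tree in $z^*(I+S)z$ is at least
$$\cos\theta\,\|z\|_2^2+\frac\alpha2\mathcal D-3\alpha\tau Z\ \ge\ \Big(\cos\theta-\frac38\Big)\|z\|_2^2+\frac\alpha8\mathcal D.$$
Hence $I+S\succ0$. □

### B. Proof of Theorem 5

Let $\sigma=\sqrt\varepsilon/200$ and $\tau=\sigma^2$. Take a path whose middle line $(s_0,t_0)$ is the tie. The constant $C_1$ for these paths depends only on $\varepsilon$.

Put $L=\lceil5C_1\kappa/\sigma^2\rceil$ and $n=NL$, where $N$ is any positive multiple of 4. Divide the path into $N$ blocks of $L$ buses. Define the target by (13), with $U$ the left half and $\epsilon_k=(-1)^j$ on block $j$. The bound (14) still holds.

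*Property 1.* For $M_0=0$ and $\alpha=5n$, problem (L1) minimizes $\Psi(x)=h(x)+5n\|f(x)-m\|_1$. The state $x^\circ=e^{\mathrm i1_U/10}$ has
$$\Psi(x^\circ)\le\sigma^2n+10n\tau\big(\sin\tfrac1{10}+1-\cos\tfrac1{10}\big)\le4\sigma^2n.$$
So every global minimizer $x$ has $h(x)\le4\sigma^2n\le\varepsilon h_0$ and $\|f(x)-m\|_1\le\sigma^2$. In particular, $|x_k|\ge1/2$ at every bus.

Let $\beta$ be the sum of $|f_i(x)-m_i|$ over all sensors except the four tie flows. We show that $\beta=0$. Let $x'$ equal $x_{s_0}/|x_{s_0}|$ on the left half and $x_{t_0}/|x_{t_0}|$ on the right half. This state alters only tie flows.

On a line $(s,t)$ other than the tie, the four absolute flow errors of $x$ add up to at least $(|x_s|+|x_t|)|x_s-x_t|\ge|x_s-x_t|$. Also $\big||x_k|-1\big|\le\big||x_k|^2-1\big|$. Summing along the path gives $|x_k-x'_k|\le\beta$ for all $k$. Since $|x'_k-v_{tg,k}|\le2$, convexity gives $h(x')-h(x)\le4n\beta$.

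Both $|x_{s_0}|^2$ and $|x_{t_0}|^2$ are within $\beta$ of 1, and so is their geometric mean. By (1), each tie flow therefore changes by at most $2\tau\beta$ from $x$ to $x'$. Thus
$$\Psi(x')-\Psi(x)\le(4n+40n\tau-5n)\beta.$$
Since $40\tau<1$, the optimality of $x$ forces $\beta=0$.

*Property 2.* The target changes phase only between blocks, and by at most $0.11$ rad each time. Hence $\|f(v_{tg})-m\|_1\le N$. By Corollary 1, an evasive solution has $h(\hat v)\le C_1\kappa N$.

Suppose that $\|\hat b\|_0\le N/4$. Group the blocks into $N/2$ consecutive pairs, each lying in one half of the path. At least $N/4$ pairs contain no home bus of an altered sensor. On the buses and lines of such a pair, the entries of $\hat W$ equal 1. As in Appendix B, $\hat W\succeq\hat v\hat v^*$ then makes $\hat v$ constant on the pair.

The target takes two values on the pair, at distance $2\sin\sigma$ from each other. So the pair contributes at least $2L\sin^2\sigma\ge L\sigma^2$ to $h(\hat v)$. It follows that $h(\hat v)\ge NL\sigma^2/4>C_1\kappa N$, and the solution is not evasive.

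Every evasive solution therefore has $\|\hat b\|_0>N/4=n/(4L)\ge n/(C_2\kappa)$, where $C_2=24C_1/\sigma^2$. □
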